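# On inner set systems and the correlation gap

Claude

*Autonomous unpublished manuscript*

**Abstract**

De Vries, Raach, and Vohra (2025) showed that deleting feasible sets can improve the worst-case performance of the greedy algorithm. We determine how far this idea reaches, up to a polylogarithmic increase in capacity. For a normal independence system on $n$ elements we define a *sampling index*, which measures how much of an independently rounded fractional solution is feasible. No inner approximation, and no deterministic descending clock auction, guarantees more than this index. Conversely, suppose that unions of $O(\log^3 n)$ independent sets are allowed. Then the greedy algorithm on a suitable subfamily, which need not be downward closed, guarantees the smaller of the index and $1/2$, even for monotone submodular objectives. Unions of $\Omega(\log n)$ sets can be necessary, and the statement fails if downward closure is required.

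It follows that the number of copies of a constraint that the greedy algorithm on such a subfamily needs to secure half of the one-copy optimum equals the correlation gap, up to a factor polylogarithmic in $n$. The same holds for deterministic descending auctions. We also characterize the correlation gap, to the same accuracy, by the number of approximate flats. These are existence results; we do not claim polynomial running time.

**KEYWORDS:** clock auctions, correlation gap, greedy algorithm, independence systems, inner approximation

## 1 | INTRODUCTION

We consider the problem of finding an independent set of maximum value in an independence system. Korte and Hausmann (1978) and Jenkyns (1976) identified the worst-case performance of the greedy algorithm with the rank-quotient. Milgrom (2017) and de Vries and Vohra (2020) studied the greedy algorithm on a matroid inside the system. De Vries et al. (2025) allowed any inner independence system and showed that this can beat both alternatives.

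The motivation comes from the FCC incentive auction (Milgrom & Segal, 2020). Stations are offered falling prices for their licenses, and those that refuse must be packed into the available channels. A refusal is irrevocable, so the auction selects these stations greedily. One would like to know for which constraints *some* procedure of this kind works well. The generalized rank-quotient of de Vries et al. evaluates a given inner system, but it does not say when a good one exists.

We answer this question with two relaxations. First, the inner system need not be downward closed, so an element that is blocked now may become available later. In an auction, this means that a bidder's clock may pause and resume. Second, we allow polylogarithmically many copies of the constraint, which we call channels. Examples show that our main theorem fails without either relaxation.

The answer is a test that involves no values and no algorithm. Take a fractional solution, round its coordinates independently, and ask how much of the resulting set is feasible. If the test fails, every deterministic descending auction fails. If it succeeds, there is one inner set system on which the greedy algorithm succeeds for all values.

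The first direction extends Yan (2011), who proved that rank-quotient $1/p$ implies correlation gap at most $p+1$. Our main contribution is the second direction, for which we know no earlier result on general constraints. The correlation gap (Agrawal et al., 2012) is known to govern contention resolution (Chekuri et al., 2014), but there the input is drawn from a known product distribution and is seen in full. Guarantees for adversarial input are known for particular structures, such as explicit capacity constraints (Awerbuch et al., 1993) and special interference graphs (Kim, 2015). *Ascending* auctions have logarithmic guarantees for all independence systems (Christodoulou et al., 2022; see also Feldman et al., 2022). They discard the bidders who exit, whereas a descending auction must accommodate them.

### 1.1 | A motivating example

**Example 1.** There are $g$ regions, each with $g$ towns, and each town has $b$ stations. A channel consists of $b$ time slots. A slot is assigned to one region and carries at most one station from each of its towns. A set of stations is independent if it fits on one channel. Averaging over the regions shows that the vector with all entries $1/g$ is a fractional solution.

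For $b=1$, rounding this vector gives $g$ stations in expectation, of which only $O(\log g)$ fit on a channel. By Theorem 10, every deterministic descending auction needs $\Omega(g/\log g)$ channels to guarantee half of the one-channel optimum.

For $b=g$, a sixth of any rounded fractional solution fits on a channel in expectation. Nevertheless, with $k$ channels every inner *independence* system guarantees less than $2(k+1)/g$ of the one-channel optimum. By Theorem 10, an inner *set* system guarantees $2/3$ of it with $O(\log^3 g)$ channels.

### 1.2 | Outline of the paper

Section 2 introduces inner set systems and states the main theorem. Section 3 proves the bound on auctions, and Section 4 constructs the inner set system. Section 5 gives applications to auctions, the correlation gap, and packing instances. Section 6 concludes. Two proofs and the calculations for the examples are in the appendix.

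## 2 | GREEDY ALGORITHM AND INNER APPROXIMATION BY SET SYSTEMS

Let $E=\{1,\dots,n\}$ with $n\ge 2$. We write $X+i$ for $X\cup\{i\}$ and $v(X)$ for $\sum_{i\in X}v_i$. The vector $v|_S$ agrees with $v$ on $S$ and is zero elsewhere.

> **Definition.** An **independence system** is a downward closed family $\mathcal I\subseteq 2^E$ containing $\emptyset$. It is **normal** if it contains all singletons. Its **rank** function is $r_{\mathcal I}(S):=\max\{|I|: I\in\mathcal I,\ I\subseteq S\}$, and $V^*(\mathcal I,v):=\max_{I\in\mathcal I}v(I)$. The convex hull of its characteristic vectors is $P_{\mathcal I}$. The **$k$-channel system** $\mathcal I^{(k)}$ consists of all unions of $k$ members of $\mathcal I$.

As in Milgrom (2017), performance is measured against an acceptable set $\mathcal O$. The main case is $\mathcal O=\mathcal I$.

> **Assumption.** Throughout, $\mathcal I$ and $\mathcal O$ are normal independence systems on $E$.

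> **Definition.** An **inner set system** of $\mathcal I$ is any family $\mathcal J\subseteq\mathcal I$ containing $\emptyset$. The elements **blocked** at $X\in\mathcal J$ form the set
> $$B_{\mathcal J}(X):=\{i\in E\setminus X: X+i\notin\mathcal J\}.$$

We use the form of the greedy algorithm that is customary for greedoids (Korte et al., 1991).

**Algorithm 1. Greedy algorithm for set systems**

```
Input:  a set system J containing ∅, an objective f
Set X = ∅
while some i ∉ X has X + i ∈ J do
    add to X such an i that maximizes f(X + i)
return X
```

Let $V^{greedy}(\mathcal J,v)$ be the value of the output for the linear objective $v$ under the worst tie-breaking. Define
$$\omega^*(\mathcal I,\mathcal O):=\max_{\mathcal J}\ \inf_{v\in\mathbb R_+^E\setminus\{\mathbf 0\}}\frac{V^{greedy}(\mathcal J,v)}{V^*(\mathcal O,v)},$$
where $\mathcal J$ ranges over the inner set systems of $\mathcal I$. For downward closed $\mathcal J$, the infimum is the generalized rank-quotient (de Vries et al., 2025, Theorem 2). Thus $\omega^*$ is at least the guarantee of every inner independence system and every inner matroid.

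> **Definition.** A **descending auction** for $\mathcal I$ is a finite, deterministic, adaptive sequence of price offers to bidders in $E$, with each bidder's prices decreasing. Bidder $i$ exits permanently when offered a price below $v_i$; a negative price forces an exit. The set $X$ of bidders who exit must belong to $\mathcal I$. The auction **guarantees** $\alpha$ on a set of value vectors if $v(X)\ge\alpha V^*(\mathcal O,v)$ for each of them. Let $\omega^{cl}(\mathcal I,\mathcal O)$ be the supremum of all $\alpha$ such that, for every finite $\Lambda\subset\mathbb R_+$, some descending auction guarantees $\alpha$ on $\Lambda^E$.

The offers may depend on the history in any way, so bidder-specific scoring rules are included. Taking $v$ to be a unit vector shows that $\omega^{cl}\le1$.

For $x\in[0,1]^E$, let $R(x)$ be the random set containing each $i$ independently with probability $x_i$.

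> **Definition.** The **sampling index** $\sigma(\mathcal I,\mathcal O)$ is the largest $s\in[0,1]$ such that
> $$\mathbb E\, r_{\mathcal I}(R(x))\ge\tfrac12\|x\|_1\qquad\text{for all }x\in sP_{\mathcal O}.$$

The largest $s$ exists by continuity. It is at least $1/n$, since $\|x\|_1\le1$ implies $\Pr[R(x)\ne\emptyset]\ge\|x\|_1/2$. We fix the following parameters, without optimizing the constant:
$$\ell:=1+\lceil\ln n\rceil,\qquad \Delta:=18000\,\ell^2,\qquad L:=\Delta\ell .$$

**Theorem 2.** *Let $\sigma=\sigma(\mathcal I,\mathcal O)$. Then*
$$\omega^*(\mathcal I,\mathcal O)\le\omega^{cl}(\mathcal I,\mathcal O)\le\sigma \tag{1}$$
*and*
$$\omega^*(\mathcal I^{(L)},\mathcal O)\ge\frac{\sigma\ell}{1+\sigma\ell}\ge\min\{\sigma,\tfrac12\}. \tag{2}$$
*One inner set system of $\mathcal I^{(L)}$ attains the guarantee in (2) for all nonnegative monotone submodular objectives.*

In particular, the ordinary greedy rule can replace any scoring scheme, at the price of the additional channels.

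**Corollary 3.** *We have $\omega^*(\mathcal I^{(L)},\mathcal O)\ge\min\{\omega^{cl}(\mathcal I,\mathcal O),\frac12\}$.*

To certify an inner set system, we use the following variant of the analyses of Korte and Hausmann (1978) and Fisher et al. (1978). It is proved in Appendix A.1.

**Lemma 4.** *Suppose that $\emptyset\in\mathcal J$, $\beta\ge0$, and*
$$r_{\mathcal O}(B_{\mathcal J}(X))\le\beta|X|\qquad\text{for all }X\in\mathcal J. \tag{3}$$
*Then, for every nonnegative monotone submodular $f$, every output $X$ of Algorithm 1 satisfies $(1+\beta)f(X)\ge\max_{O\in\mathcal O}f(O)$.*

## 3 | COMPARISON TO DESCENDING AUCTIONS

An auction with a worst-case guarantee can ignore only a set of bidders whose optimum is small. On a random input, it must therefore collect much of the total value.

**Theorem 5.** *Let $w\in\mathbb R^E_{>0}$. Suppose that a descending auction for $\mathcal I$ guarantees $\alpha>0$ on the vectors $w|_S$, $S\subseteq E$. Then for $s\in[0,1]$ and $x\in sP_{\mathcal O}$,*
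$$\mathbb E\,V^*(\mathcal I,w|_{R(x)})\ge\frac{\alpha}{\alpha+s}\,w\cdot x .$$

*Proof.* Run the auction on $w|_S$, and let $X$ be the set of bidders who exit. Call $i$ *tested* if she is ever offered a price in $[0,w_i)$. Her response to any other price is the same for both of her possible values. Let $H$ be the set of tested bidders in $S$, and $U$ the set of untested bidders outside $X$. Then $H\subseteq S\cap X$ and $S\subseteq X\cup U$.

The vector $w|_{H\cup U}$ agrees with $w|_S$ on all tested bidders, so it produces the same run. Under this vector, $X$ has value $w(H)$. Hence
$$\alpha V^*(\mathcal O,w|_U)\le w(H). \tag{4}$$

Now let $S=R(x)$. If $i$ is untested, changing her value does not change the run. So the event $i\in U$ is determined by the other values and is independent of the event $i\in S$. Using $x\in sP_{\mathcal O}$ and (4), we get
$$\mathbb E\,w(S\cap U)=\mathbb E\sum_{i\in U}w_ix_i\le s\,\mathbb E\,V^*(\mathcal O,w|_U)\le\frac s\alpha\,\mathbb E\,w(S\cap X).$$
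Therefore $w\cdot x=\mathbb E\,w(S)\le(1+s/\alpha)\,\mathbb E\,w(S\cap X)$. The claim follows because $S\cap X\in\mathcal I$. ∎

*Proof of (1).* Theorem 5 with $w=\mathbf 1$ and $s=\alpha$ gives $\omega^{cl}\le\sigma$.

For the first inequality, fix $\mathcal J$ and a finite $\Lambda$. Let $\varepsilon>0$ be smaller than every gap in $\Lambda$. At the current set $X$, go through $\lambda\in\Lambda$ in decreasing order. For each $\lambda$, offer $\lambda-\varepsilon$ to the unblocked bidders outside $X$ in order of index, skipping those who have already accepted this or a lower price. The first to exit has the largest value among them. Add her to $X$ and repeat until all remaining bidders are blocked. This descending auction implements Algorithm 1 on $\Lambda^E$. ∎

## 4 | CONSTRUCTION OF THE INNER SET SYSTEM

In this section we write $r=r_{\mathcal I}$ and $\sigma=\sigma(\mathcal I,\mathcal O)$.

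> **Definition.** For a positive integer $d$, a set $X$ is **$d$-sparse** if $|Y|\le d\,r(Y)$ for all $Y\subseteq X$.

Removing a largest independent subset from a $d$-sparse set leaves at most a $1-1/d$ fraction of it. After $d\ell$ removals, at most $ne^{-\ell}<1$ elements remain. Hence
$$\text{every $d$-sparse set belongs to }\mathcal I^{(d\ell)}. \tag{5}$$

The next lemma is the heart of the proof. The sampling index concerns only product distributions. We show that it controls every distribution that obeys a Chernoff-type bound, however its elements are correlated.

**Lemma 6.** *Let $X$ be a random subset of $E$ such that*
$$\mathbb E\,e^{c(X)}\le\exp\bigl(1+2\ell^2\sigma V^*(\mathcal O,c)\bigr)\qquad\text{for all }c\in[0,1]^E. \tag{6}$$
*Then $X$ is $\Delta$-sparse with probability at least $1/2$.*

The idea is to reveal a few random elements of a large, low-rank subset of $X$. Further elements are then almost independent, so they should have high rank. Step 1 is the pinning technique of Montanari (2008) and Raghavendra and Tan (2012). Step 4 is a transportation argument in the manner of Marton (1986).

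*Proof.* Suppose the claim is false. A set that is not $\Delta$-sparse contains, for some $t\in\{1,\dots,n\}$, a set of size $\Delta t$ and rank at most $t$. For some fixed $t$, this happens to $X$ with probability at least $1/(2n)\ge e^{-\ell}$. Condition on this event for the rest of the proof, and choose such a subset $Y\subseteq X$ by a fixed rule. Then $|Y|=\Delta t$, $r(Y)\le t$, and
$$\mathbb E\,e^{c(Y)}\le\exp\bigl(\ell+1+2\ell^2\sigma V^*(\mathcal O,c)\bigr)\qquad\text{for all }c\in[0,1]^E. \tag{7}$$
Given $Y$, draw $z_1,z_2,\dots$ independently and uniformly from $Y$. Put $u:=17t$.

*Step 1: After conditioning, $u$ further samples are almost independent.* Let $h_j$ be the conditional entropy of $z_{j+1}$ given $z_1,\dots,z_j$, with natural logarithms. The sequence $(z_j)$ is exchangeable, so $\ell\ge h_0\ge h_1\ge\dots\ge0$. Hence some $m\in\{0,u,2u,\dots,(128\ell-1)u\}$ satisfies $h_m-h_{m+u}\le1/128$.

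Let $A=(z_1,\dots,z_m)$ and $Z=(z_{m+1},\dots,z_{m+u})$. Let $\mu_a$ be the law of $Z$ given $A=a$. All its coordinates have the same law $p_a$, which we view as a vector in $\mathbb R^E_+$. By the chain rule, the relative entropy satisfies
$$\mathbb E\,\mathrm{KL}(\mu_A\,\|\,p_A^{\otimes u})=\sum_{j=0}^{u-1}(h_m-h_{m+j})\le\frac u{128}. \tag{8}$$

*Step 2: Most of $up_A$ fits into $\sigma P_{\mathcal O}$.* Let $y_a$ maximize $\|y\|_1$ subject to $y\in\sigma P_{\mathcal O}$ and $y\le up_a$. Since $P_{\mathcal O}$ is downward closed,
$$\|y_a\|_1=\max_{y\in\sigma P_{\mathcal O}}\ \min_{c\in[0,1]^E}\bigl(c\cdot y+(\mathbf 1-c)\cdot up_a\bigr).$$
By the minimax theorem, there is $c_a\in[0,1]^E$ with
$$\|y_a\|_1=\sigma V^*(\mathcal O,c_a)+u(1-c_a\cdot p_a). \tag{9}$$
Both summands are nonnegative and $\|y_a\|_1\le u$. Thus $\sigma V^*(\mathcal O,c_a)\le u$.

The variable $A$ takes at most $n^m\le e^{m\ell}$ values. Jensen's inequality and (7) give
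$$\mathbb E\,c_A(Y)\le\ln\sum_a\mathbb E\,e^{c_a(Y)}\le m\ell+\ell+1+2\ell^2u\le130\,\ell^2u\le\frac{\Delta t}8 .$$
Given $Y$ and $A$, the element $z_{m+1}$ is uniform on $Y$. Therefore $\mathbb E[c_A\cdot p_A]=\mathbb E\,c_A(Y)/(\Delta t)\le1/8$. By (9),
$$\mathbb E\,\|y_A\|_1\ge\tfrac78u. \tag{10}$$

*Step 3: Independent samples from $p_A$ have high rank.* For $z\in E^u$, let $F(z)$ be the rank of the set of entries of $z$. Let $\bar F_a$ be the mean of $F$ under $p_a^{\otimes u}$.

Draw $N$ independent samples from $p_a$, where $N$ is Poisson with mean $u$. Each $i$ then appears independently with probability $1-e^{-up_{a,i}}$. This is at least $x_i:=1-e^{-y_{a,i}}$. Since $y_a\in[0,1]^E$, we have $(1-1/e)y_a\le x\le y_a$, and in particular $x\in\sigma P_{\mathcal O}$. By the definition of $\sigma$, the sample has expected rank at least $(1-1/e)\|y_a\|_1/2$.

Rank is monotone and subadditive. Splitting the sample into blocks of length $u$ shows that its expected rank is at most $\mathbb E\lceil N/u\rceil\,\bar F_a\le2\bar F_a$. Hence $\bar F_a\ge\|y_a\|_1/7$, and (10) yields
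$$\mathbb E\,\bar F_A\ge u/8. \tag{11}$$

*Step 4: The actual samples have high rank.* Changing one entry changes $F$ by at most 1. The bounded differences inequality (see Boucheron et al., 2013, Chapter 6) therefore gives, for $\lambda>0$,
$$\ln\mathbb E_{p_a^{\otimes u}}\,e^{\lambda(\bar F_a-F)}\le\lambda^2u/8.$$
Combine this, for $\lambda=1/4$, with the entropy inequality $\mathbb E_\mu\phi\le\mathrm{KL}(\mu\|\nu)+\ln\mathbb E_\nu e^{\phi}$. We obtain
$$\bar F_a-\mathbb E_{\mu_a}F\le4\,\mathrm{KL}(\mu_a\,\|\,p_a^{\otimes u})+\frac u{32}.$$
Averaging over $A$ and using (8) and (11) gives
$$\mathbb E\,F(Z)\ge\frac u8-\frac u{32}-\frac u{32}=\frac{17t}{16}>t.$$
But all entries of $Z$ lie in $Y$, so $F(Z)\le r(Y)\le t$. This is a contradiction. ∎

We now carry out the suggestion of de Vries et al. (2025) to remove the sets at which the greedy algorithm gets stuck. Each removal can create new such sets, and the difficulty is to show that anything survives. We do this by playing randomly against a fixed strategy, an idea familiar from Ben-David et al. (1994).

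**Theorem 7.** *There is an inner set system $\mathcal J$ of $\mathcal I^{(L)}$ that satisfies (3) with $\beta=1/(\sigma\ell)$.*

*Proof.* Start with the family of all $\Delta$-sparse sets. While some member $X$ violates (3) with respect to the current family, delete it. When deleting $X$, record a set $O_X\in\mathcal O$ of elements then blocked at $X$ with $|O_X|>\beta|X|$. The final family $\mathcal J$ satisfies (3), and $\mathcal J\subseteq\mathcal I^{(L)}$ by (5). It remains to show that $\emptyset\in\mathcal J$.

Suppose that $\emptyset$ was deleted. Put $X_0=\emptyset$. As long as $X_j$ is a deleted set, obtain $X_{j+1}$ by adding a uniformly random element $i$ of $O_{X_j}$. The set $X_{j+1}$ was absent from the family when $X_j$ was deleted. So it either was deleted earlier or is not $\Delta$-sparse. Since $|X_j|=j$, the process stops after at most $n$ steps, always at a set $X$ that is not $\Delta$-sparse.

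Fix $c\in[0,1]^E$. The first step multiplies $e^{c(X_j)}$ by at most $e$. For $j\ge1$, the step from $X_j$ multiplies it in conditional expectation by
$$\mathbb E\,e^{c_i}\le1+\frac{2c(O_{X_j})}{|O_{X_j}|}\le\exp\Bigl(\frac{2\sigma\ell\,V^*(\mathcal O,c)}j\Bigr).$$
As $\sum_{j=1}^{n-1}1/j\le\ell$, the set $X$ satisfies (6). This contradicts Lemma 6. ∎

Theorem 7 and Lemma 4 give the first inequality in (2), including the statement on submodular objectives. The second inequality holds because $\ell\ge2$. This completes the proof of Theorem 2.

### 4.1 | An example demonstrating the need for additional channels

Example 1 shows that $\mathcal J$ cannot be required to be downward closed. The next example, built on a standard set cover instance, shows that $L$ cannot be replaced by $o(\log n)$.

**Example 8.** Let $E=\mathbb F_2^d\setminus\{\mathbf 0\}$, so that $n=2^d-1$. Call a set independent if it lies in $\{i:\langle a,i\rangle=1\}$ for some $a\in\mathbb F_2^d$. A random $a$ captures half of the weight of any set in expectation, so $\sigma(\mathcal I,\mathcal I)=1$. Nevertheless (see Appendix A.2), for $k\le d/3$,
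$$\omega^{cl}(\mathcal I^{(k)},\mathcal I)\le(kd+1)\,2^{2k+4-d}=O(n^{-1/3}\log^2n).$$

## 5 | APPLICATIONS

### 5.1 | Application to auctions with several channels

> **Definition.** The **correlation gap** $\kappa(\mathcal I)$ is the least $\kappa$ such that $\mathbb E\,V^*(\mathcal I,w|_{R(x)})\ge w\cdot x/\kappa$ for all $x\in P_{\mathcal I}$ and $w\in\mathbb R_+^E$.

We have $1\le\kappa(\mathcal I)\le n$. For $\kappa=\kappa(\mathcal I)$, put
$$k_0:=\lceil4\kappa(2+\ln\kappa)\rceil,\qquad K:=k_0L=O\bigl(\kappa\log(2\kappa)\log^3n\bigr).$$
The next lemma is proved in Appendix A.1.

**Lemma 9.** *We have $\sigma(\mathcal I^{(k_0)},\mathcal I)=1$.*

**Theorem 10.** *Let $\kappa=\kappa(\mathcal I)$.*

*(i) If $\omega^{cl}(\mathcal I^{(k)},\mathcal I)\ge\alpha>0$, then $\kappa\le k(1+1/\alpha)$.*

*(ii) Some inner set system of $\mathcal I^{(K)}$ satisfies (3) with $\mathcal O=\mathcal I$ and $\beta=1/\ell$. Hence $\omega^*(\mathcal I^{(K)},\mathcal I)\ge\ell/(\ell+1)\ge2/3$.*

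*In particular, the least number of channels needed to guarantee half of $V^*(\mathcal I,v)$ lies between $\kappa/3$ and $K$. This holds both for the greedy algorithm on inner set systems and for descending auctions.*

*Proof.* We have $V^*(\mathcal I^{(k)},v)\le kV^*(\mathcal I,v)$. So (i) follows from Theorem 5, applied to $\mathcal I^{(k)}$ with $\mathcal O=\mathcal I$ and $s=1$, and from continuity in $w$ and $\alpha$. For (ii), apply Theorem 7 to $\mathcal I^{(k_0)}$ with $\mathcal O=\mathcal I$, and use Lemmas 9 and 4. ∎

If a market already has at least $K$ channels, we obtain a guarantee against its own optimum, with no extra capacity.

**Corollary 11.** *For every $k\ge K$,*
$$\omega^*(\mathcal I^{(k)},\mathcal I^{(k)})\ge\frac{\ell}{\ell+2K}=\Omega\Bigl(\frac1{\kappa\log(2\kappa)\log^2n}\Bigr).$$

*Proof.* Let $j=\lfloor k/K\rfloor$. If $x\in P_{\mathcal I^{(j)}}$, then $x/j\in P_{\mathcal I}$. Coloring the elements of $R(x)$ independently and uniformly with $j$ colors splits it into $j$ sets, each distributed as $R(x/j)$. Choosing a best independent subset of each shows that $\kappa(\mathcal I^{(j)})\le\kappa$.

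Theorem 10(ii), applied to $\mathcal I^{(j)}$, gives an inner set system of $\mathcal I^{(jK)}\subseteq\mathcal I^{(k)}$. Since $k\le2jK$, we have $r_{\mathcal I^{(k)}}\le2K\,r_{\mathcal I^{(j)}}$. So this system satisfies (3) with $\mathcal O=\mathcal I^{(k)}$ and $\beta=2K/\ell$. ∎

Together with Theorem 10(i), this gives a dichotomy for any class of single-channel constraints. Descending auctions approximate the $k$-channel optimum within a polylogarithmic factor, for some polylogarithmic $k$, if and only if the correlation gap of the class is polylogarithmic.

### 5.2 | Application to the correlation gap

In a matroid, every set of rank $t$ lies in one of at most $n^t$ flats of rank $t$. An approximate form of this property characterizes the correlation gap, and its statement involves no extra channels.

> **Definition.** Let $\gamma(\mathcal I)$ be the least positive integer $\gamma$ with the following property. For every integer $t\ge1$, there is a family $\mathcal C_t$ of at most $n^{\gamma t}$ sets, each of rank at most $\gamma t$, such that every set of rank at most $t$ lies in a member of $\mathcal C_t$.

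**Theorem 12.** *With $\kappa=\kappa(\mathcal I)$ and $\gamma=\gamma(\mathcal I)$,*
$$\gamma\le2K=O\bigl(\kappa\log(2\kappa)\log^3n\bigr)\qquad\text{and}\qquad\kappa\le6\gamma\ell^2+2.$$

*Proof.* Take $\mathcal J$ from Theorem 10(ii). Let $\mathcal C_t$ consist of the sets $X\cup B_{\mathcal J}(X)$ with $X\in\mathcal J$ and $|X|\le Kt$. There are at most $(n+1)^{Kt}\le n^{2Kt}$ of them, and each has rank at most $2Kt$. Given $S$ of rank at most $t$, start from $\emptyset$ and add elements of $S$ for as long as one can stay in $\mathcal J$. The resulting set $X$ is a union of $K$ independent subsets of $S$. So $|X|\le Kt$, and $S\subseteq X\cup B_{\mathcal J}(X)$.

For the second inequality, let $x\in P_{\mathcal I}$, $R=R(x)$, and $d=3\gamma\ell$. Take families $\mathcal C_t$ as in the definition of $\gamma$. Each $C\in\mathcal C_t$ has $x(C)\le\gamma t$, so $\Pr[|R\cap C|\ge dt]\le e^{(2\gamma-d)t}$. Thus $R$ fails to be $d$-sparse with probability at most
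$$\sum_{t\ge1}n^{\gamma t}e^{(2\gamma-d)t}\le\sum_{t\ge1}e^{-3t}<\tfrac12 .$$
For each $i$, the set $R\setminus\{i\}$ is therefore $d$-sparse with probability at least $1/2$, independently of whether $i\in R$. By (5), $\Pr[i\in R,\ R\in\mathcal I^{(d\ell+1)}]\ge x_i/2$. Whenever $R\in\mathcal I^{(d\ell+1)}$, we have $V^*(\mathcal I,w|_R)\ge w(R)/(d\ell+1)$. Hence $\kappa\le2(d\ell+1)$. ∎

So, up to polylogarithmic factors, independent rounding succeeds only when a union bound over approximate flats explains it. Park and Pham (2024) prove a statement in this spirit for one product measure at a time; here the same families serve all of $P_{\mathcal I}$. Recovering a large set from a small subset is the container method, which goes back to Kleitman and Winston (1982). Campos and Samotij (2024) relate containers to random subsets of a fixed density.

### 5.3 | Application to packing instances

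Let $D\subset\mathbb Z^q_{\ge0}$ be a normal packing instance, that is, a finite downward closed set containing the unit vectors. Replace coordinate $i$ by $\max_{x\in D}x_i$ unit elements, and call a set of units independent if its count vector lies in $D$. Let $K$ be defined for this system, with $n\ge2$ now the total number of units.

**Corollary 13.** *There is a set $G\subseteq D+\dots+D$ ($K$ summands), containing $\mathbf 0$ and not necessarily downward closed, with the following property. For every nonnegative, nondecreasing, separable, discrete concave $f$, the greedy algorithm that takes unit steps within $G$ attains at least $\frac23\max_{x\in D}f(x)$.*

*Proof.* Condition (3) is preserved under unions of families. So the system from Theorem 10(ii) may be replaced by the union of its images under all permutations of units within coordinates. Membership then depends only on the count vector; let $G$ be the set of these vectors. The function $f$ is monotone submodular on sets of units, so Lemma 4 applies. ∎

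For knapsack constraints $Ax\le b$, every point of $G$ satisfies $Ax\le Kb$.

## 6 | CONCLUSION

Up to a polylogarithmic factor in capacity, independent sampling determines what the greedy algorithm can achieve on an inner set system, and deterministic descending auctions can achieve no more. In this sense the correlation gap can play the role intended for Milgrom's substitutability index: it measures how suitable a constraint is for such an auction.

Three questions remain. The best $L$ in Theorem 2 lies between the orders $\log n$ and $\log^3n$. Our construction inspects exponentially many sets, and it would be useful to know when it can be made efficient. Finally, Theorem 5 does not cover randomized auctions.

## APPENDIX A

### A.1 | Omitted arguments

*Proof of Lemma 4.* Let $\emptyset=X_0,\dots,X_m=X$ be the iterates of the algorithm. Put $\delta_j:=f(X_j)-f(X_{j-1})$ for $1\le j\le m$, and $\delta_{m+1}:=0$. Fix $O\in\mathcal O$, and put $d_i:=f(X+i)-f(X)$ for $i\in O\setminus X$.

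For $\tau>0$, let $j$ be the first index with $\delta_j\le\tau$. Every $i\in O\setminus X$ with $d_i>\tau$ is blocked at $X_{j-1}$. Otherwise the algorithm would not stop at $X_{j-1}$, and the greedy choice together with submodularity would give $\delta_j\ge d_i>\tau$. By (3),
$$|\{i\in O\setminus X:d_i>\tau\}|\le\beta(j-1)\le\beta\,|\{j':\delta_{j'}>\tau\}|.$$
Integrating over $\tau$ gives $\sum_{i\in O\setminus X}d_i\le\beta f(X)$. Hence
$$f(O)\le f(X)+\sum_{i\in O\setminus X}d_i\le(1+\beta)f(X).\qquad∎$$

*Proof of Lemma 9.* We use reverse hypercontractivity (Mossel et al., 2013, Corollary 1.11). On a finite product probability space, let $T_\rho\phi(z)$ be the expectation of $\phi$ after each coordinate of $z$ is independently kept with probability $\rho$ and otherwise resampled. The theorem states that $\|T_\rho\phi\|_q\ge\|\phi\|_p$ for all positive $\phi$, provided that $q<p<1$ and $\rho\le(1-p)/(1-q)$.

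Take $\rho=1/(2(2+\ln\kappa))$, $q=-1$, and $p=1-2\rho$, so that $1/p=1+1/(1+\ln\kappa)$. If $0\le\phi\le1$ and $\mathbb E\phi\ge1/\kappa$, then $\phi^p\ge\phi$ and
$$\mathbb E\,\frac1{T_\rho\phi}\le(\mathbb E\,\phi^p)^{-1/p}\le\kappa^{1/p}\le e\kappa. \tag{12}$$
Zeros of $\phi$ are handled by adding a constant that tends to 0.

Fix $x\in P_{\mathcal I}$. There is a randomized rule $\pi$ that selects an independent subset of any set and satisfies $\Pr[i\in\pi(R(x))]\ge x_i/\kappa$ for all $i$ (Chekuri et al., 2014). Indeed, the vectors of selection probabilities form a compact, convex, downward closed set. Separating $x/\kappa$ from it would contradict the definition of $\kappa$.

Let $R=R(x)$. Obtain $R'$ by keeping each coordinate of $R$ with probability $\rho$ and resampling it otherwise. Let $S$ consist of the elements of $\pi(R')$ whose coordinates were kept. Then $S\in\mathcal I$ and $S\subseteq R$. For $x_i>0$, define $\phi_i(W):=\Pr[i\in\pi(W+i)]$ on the subsets $W$ of $E\setminus\{i\}$. Then $\mathbb E\,\phi_i(R\setminus\{i\})\ge1/\kappa$, and for $i\in R$,
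$$\Pr[i\in S\mid R]=\rho\,T_\rho\phi_i(R\setminus\{i\}).$$

Given $R$, draw $k_0$ independent copies of $S$. We have $(1-y)^{k_0}\le1/(ek_0y)$ for $0<y\le1$. By (12), conditionally on $i\in R$, all copies miss $i$ with probability at most $\kappa/(k_0\rho)\le1/2$. Their union is a subset of $R$, belongs to $\mathcal I^{(k_0)}$, and has expected size at least $\|x\|_1/2$. ∎

### A.2 | Omitted calculations

**Calculations in Example 1.** Let $b=1$ and $x=\mathbf 1/g$. The number $N_a$ of sampled stations in region $a$ satisfies $\mathbb E\,e^{N_a}\le e^2$. Hence $\mathbb E\max_aN_a\le2+\ln g$, and $\kappa\ge g/(2+\ln g)$.

Now let $b=g$. The *load* of a set in a region is the largest number of its stations in one town of that region. A set belongs to $\mathcal I^{(k)}$ exactly when its loads sum to at most $kg$. For $x\in P_{\mathcal I}$ there are therefore numbers $\lambda_a\ge0$ with $\sum_a\lambda_a\le g$ and $x(T)\le\lambda_a$ for every town $T$ in region $a$.

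From $R(x)$, discard the stations of every town of region $a$ that has more than $\lceil2\lambda_a\rceil$ sampled stations. By Markov's inequality applied to the other stations of its town, a sampled station survives with probability at least $1/2$. The surviving loads sum to at most $3g$. Hence $\sigma(\mathcal I^{(3)},\mathcal I)=1$ and $\kappa\le6$.

Suppose that a downward closed $\mathcal J\subseteq\mathcal I^{(k)}$ guarantees $\alpha\ge2(k+1)/g$ against $\mathcal I$. Taking $v=\mathbf 1|_S$ shows that every maximal member of $\mathcal J$ inside $S$ has at least $\alpha r_{\mathcal I}(S)$ elements. We construct $X_a\in\mathcal J$ consisting of $k+1$ stations from one town in each of the first $a$ regions, starting with $X_0=\emptyset$.

Extend $X_a$ maximally within $\mathcal J$ by stations of region $a+1$. That region has rank $g^2$, so the result has at least $2(k+1)g$ elements. At least $(k+1)g$ of them are new, so some town contains $k+1$ new ones. Downward closure gives $X_{a+1}\in\mathcal J$. The loads of $X_g$ sum to $(k+1)g$, which contradicts $\mathcal J\subseteq\mathcal I^{(k)}$.

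**Calculations in Example 8.** We may assume that the claimed bound is below 1. Put $M=2^{d-k-1}$ and $\delta=(kd+1)/M$, so that $\delta<1$. Take an auction for $\mathcal I^{(k)}$ that guarantees $\alpha$ on $\{0,1\}^E$. Run it on $\mathbf 1|_S$ with $S=R(\delta\mathbf 1)$, and use the notation from the proof of Theorem 5.

Call a subspace of codimension $k$ *missed* if at least $M$ of its elements are tested and the first $M$ of them have value 0. Each newly tested bidder has value 0 with conditional probability $1-\delta$. There are at most $2^{kd}$ such subspaces, so some subspace is missed with probability at most $2^{kd}e^{-\delta M}\le1/e$. Also, $|S|\le2\delta n$ with probability at least $1/2$. Fix an $S$ with $|S|\le2\delta n$ for which no subspace is missed.

The output $X\in\mathcal I^{(k)}$ is disjoint from some subspace $W$ of codimension $k$. All tested elements of $W$ have value 0, so there are fewer than $M$ of them. As $W$ has $2M-1$ nonzero elements, $|U|\ge M$, and hence $r_{\mathcal I}(U)\ge M/2$. By (4),
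$$\alpha\le\frac{2\delta n}{M/2}\le(kd+1)\,2^{2k+4-d}.$$
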